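\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Ph}{\boldsymbol\Phi}
\newcommand{\Dec}{\mathbf D}
\newcommand{\Enc}{\mathbf E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\regg}[1]{\lVert#1\rVert_{1,\mathbf w}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Every frame fails to give $\ell^1$ expansions\\ of generic edges in three dimensions}
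\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of $\ell^1$ synthesis regularization assumes that the unknown image has a summable coefficient sequence. Deep synthesis regularization replaces the frame by a non-linear decoder, in the expectation that frames are too restrictive. In this paper we confirm this expectation for elementary three-dimensional images. We prove that for every frame of $L^2(\R^3)$ and almost every ellipsoid, no image with a jump across a piece of that ellipsoid has an $\ell^1$ expansion. The same holds for almost every quadratic perturbation of a given edge. The exceptional null set depends on the frame. Only the upper frame bound is used, and the coefficients may be selected in any way. In dimension $d\ge3$ the result holds with the sharp exponent $2(d-1)/(d+1)$ in place of $1$. In the plane it holds for the $\ell^1$-norm with weights $k^{1/8}$, and this exponent is sharp too. In contrast, one Lipschitz encoder-decoder pair gives uniformly summable codes to all three-dimensional horizon images with edges in the unit ball of $C^\beta$, where $\beta>2$. The main tool is a bilinear Fourier estimate that remains valid when parts of the edge are damped adaptively at every scale.
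\end{abstract}

\section{Introduction}

Tomography and many other imaging tasks ask for an image $u\in L^2(\R^d)$, given data
\[
v_\delta=\Ko u+z_\delta,\qquad \norm{z_\delta}\le\delta .
\]
Here $\Ko$ is a bounded linear operator into a Hilbert space. Images and coefficients are real-valued. Stable reconstruction requires prior information on $u$, and a common choice is that $u$ has a sparse expansion.

\subsection{Frame-based and deep synthesis regularization}

A family $(\ph_k)_{k\in\N}$ in $L^2(\R^d)$ is a \emph{Bessel sequence} if the synthesis operator $\Ph\xi=\sum_k\xi_k\ph_k$ is bounded from $\ell^2$ to $L^2(\R^d)$. It is a \emph{frame} if $\Ph$ is also onto. Frame synthesis regularization minimizes
\begin{equation}\label{eq:syn}
\norm{\Ko\Ph\xi-v_\delta}^2+\alpha\regg{\xi},\qquad \regg{\xi}=\sum_k w_k|\xi_k|,\qquad \inf_k w_k>0 .
\end{equation}
Its standard convergence theory \cite{DDD,GHS} applies to images that satisfy
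\begin{equation}\label{eq:hyp}
u=\Ph\xi\quad\text{for some $\xi$ with }\regg{\xi}<\infty .
\end{equation}

Obmann, Schwab and Haltmeier \cite{OSH} introduced deep synthesis regularization (DESYRE), in which a weakly sequentially continuous decoder $\Dec$ takes the place of $\Ph$. They proved convergence under the corresponding version of \eqref{eq:hyp}. Their motivation was that a linear synthesis operator may not suit the images at hand. However, a frame can also be learned from these images, and it can be arbitrarily redundant. This leaves a basic question. Is there a natural image class on which \eqref{eq:hyp} fails for \emph{every} frame, but holds for a Lipschitz decoder?

\subsection{Images with edges}

Curvelets \cite{CD} and shearlets are the standard frames for images with $C^2$ edges. Their coefficients lie in $\ell^p$ for all $p>2/3$ in the plane, and for all $p>1$ in three dimensions \cite{GL,KLL}. In three dimensions these estimates just miss \eqref{eq:hyp}.

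The usual lower bounds for general systems count the images in a class, by entropy or by embedded hypercubes \cite{Don,KLL}; see \cite{MRV} for measure-theoretic versions. For $C^\beta$ edges in $\R^3$ they exclude exponents $p<4/(\beta+2)$. They do not exclude $\ell^1$ when $\beta>2$, and they exclude no exponent for a family with finitely many parameters. Adaptive dictionaries such as surflets \cite{CWBB} do exploit higher smoothness, but they are not Bessel sequences when normalized. Sch\"afer \cite{Sch} showed that planar $\alpha$-curvelets and related systems cannot profit from smoothness beyond $C^2$, and pointed out that no frame was known to do so. His proof uses the specific form of these systems.

\subsection{Main results}

We answer the question above. Put
\[
p_d=\frac{2(d-1)}{d+1},\qquad\text{so that }p_3=1 .
\]
Fix any Bessel sequence. Theorem~\ref{thm:main} states that for almost every ellipsoid, each expansion $u=\Ph\xi$ of an image with a jump across its boundary satisfies
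\[
\sum_k|\xi_k|^{p_d}=\infty\quad(d\ge3),\qquad\qquad \sum_k k^{1/8}|\xi_k|=\infty\quad(d=2).
\]
The same is true for almost every quadratic perturbation of a given continuous graph. Both exponents are sharp. In particular, whichever frame is used, a generic three-dimensional phantom made of ellipsoids violates \eqref{eq:hyp}. Theorem~\ref{thm:decoder} shows that a Lipschitz decoder removes the obstruction on the class of horizon images with $C^\beta$ edges, $\beta>2$.

The difficulty is that synthesis coefficients are not unique. They may depend discontinuously on the image, and large coefficients may cancel. Estimates for $\langle\ph_k,u\rangle$ therefore do not suffice. We need linear functionals that are large on $u$ and uniformly small on all $\ph_k$. A natural candidate integrates a band-pass filtered image over the edge. It fails because some $\ph_k$ may follow the edge over a large patch. We damp such patches, from small scales to large ones, and prove that for most edges little is lost.

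The construction borrows several ideas from Fourier analysis. These are biorthogonality \cite{Fef}, the broad-narrow dichotomy \cite{BG}, the pruning of wave packets at successive scales \cite{GMW}, random grids \cite{NTV} and Peetre's maximal function \cite{Pee}. The new step is Proposition~\ref{prop:bil}, a bilinear estimate for the damped integrals that loses no factor per scale. It allows us to reach the endpoint $p_d$, and hence $\ell^1$ in three dimensions.

\subsection{Outline}

Section~\ref{sec:prune} constructs the damped integrals. Section~\ref{sec:frames} proves the main theorem and its sharpness, and draws the consequences for frame-based regularization. Section~\ref{sec:deep} constructs the non-linear synthesis operator. Section~\ref{sec:outlook} contains a summary and open questions.

\section{Damped integrals over quadratic surfaces}\label{sec:prune}

Let $d\ge2$, $n=d-1$ and $\Omega=[0,1]^n$. Points of $\R^d$ are written $(x,y)\in\R^n\times\R$. Let $\Pol$ be the space of real polynomials
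\[
q(x)=c+b\cdot x+x^\top Ax,\qquad A=A^\top,
\]
with Lebesgue measure $\mathrm dq$. Put $N=d^2$, which exceeds $\dim\Pol$, and $\omega(q)=(1+|A|)^{-N}$, where $|A|$ is the Frobenius norm. Unless stated otherwise, constants $C$ in this section depend only on $d$.

Fix $\la\ge2$. We call $g\in L^2(\R^d;\mathbb C)$ \emph{band-limited} if
\[
g(x,y)=\int_{2\la}^{3\la}G(x,\eta)e^{i\eta y}\dd\eta
\]
with $G\in L^2$. We write $\rho_g(x)=\int|g(x,y)|^2\dd y$ and $\rho_g(J)=\int_J\rho_g$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bern}
|g(x,y)|^2\le\la\,\rho_g(x).
\end{equation}

The \emph{spectrum} of a bounded function on $\Pol$ is the support of its Fourier transform in the dual space $\Pol^*$. Thus $q\mapsto e^{i\mu(q)}$ has spectrum $\{\mu\}$. We use two standard facts on functions with compact spectrum. The spectrum of a product lies in the sum of the spectra. After composition with an affine map, the spectrum lies in the image of the original spectrum under the adjoint of the linear part.

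\subsection{Multipliers on a tree of cubes}

The construction has three parameters, which are chosen later. The first is an integer $M\ge2$. Put $\ell_l=M^l\la^{-1/2}$, and let $L$ be the least integer with $\ell_L\ge1$. Then $1\le L\le C\log\la$ and $\ell_L<M$. The second is a shift $x_*\in[0,\ell_L)^n$. The \emph{cubes of level $l$}, for $0\le l\le L$, are the sets $x_*+\ell_l(m+[0,1)^n)$ with $m\in\mathbb Z^n$. The third is a number
\begin{equation}\label{eq:kappa}
0<\kappa\le\kappa_0/L ,
\end{equation}
where $\kappa_0\le1/2$ is a sufficiently small constant depending only on $d$.

A cube $J$ with centre $x_J$ and side $\ell$ defines linear coordinates on $\Pol$,
\[
z'=\bigl(\la q(x_J),\ \la\ell\,\nabla q(x_J)\bigr)\in\R^d,\qquad z''=\la\ell^2A,
\]
and two Euclidean norms,
\[
\norm q_J^2=|z'|^2+|z''|^2,\qquad |q|_J^2=\kappa^2|z'|^2+|z''|^2 .
\]
A \emph{multiplier} for $J$ is a continuous function $\theta_J\colon\Pol\to[0,1]$ with spectrum in $\{\mu: |\mu(q)|\le|q|_J\text{ for all }q\}$.

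Suppose that multipliers are given for $J$ and all its subcubes. For band-limited $g$ define
\[
\tilde a_J[g](q)=\int_J\Bigl(\prod_{H:\ x\in H\subsetneq J}\theta_H(q)\Bigr)g(x,q(x))\dd x,
\qquad a_J[g]=\theta_J\,\tilde a_J[g].
\]
At level $0$ the product is empty. At higher levels, $\tilde a_J[g]$ is the sum of $a_H[g]$ over the children $H$ of $J$. We write $X_1,\dots,X_n\in\Pol$ for the coordinate functions. The constants in the next two lemmas do not depend on $M$.

\begin{lemma}[Spectra]\label{lem:spec}
Let $J$ have side $\ell$, and let $g$ be band-limited and vanish for $x\notin S$. Let $\mu$ be in the spectrum of $a_J[g]$ or $\tilde a_J[g]$. Then $\eta:=\mu(1)\in[\la,4\la]$, and the point $\tilde x=(\mu(X_i)/\eta)_{i\le n}$ satisfies
\[
\dist(\tilde x,J\cap S)\le C\kappa\ell,\qquad |\mu(X_iX_j)-\eta\tilde x_i\tilde x_j|\le C\la\ell^2 .
\]
\end{lemma}

\begin{proof}
Split the integral into cubes of level $0$. This shows that $\mu=\eta_0\delta_x+\sum_H\mu_H$. Here $\eta_0\in[2\la,3\la]$, $\delta_x$ is evaluation at a point $x\in\overline{J\cap S}$, and $|\mu_H(q)|\le|q|_H$. The sum runs over a chain of cubes $H\subseteq J$ whose closures contain $x$. If $H$ has side $\ell'$, then
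\[
|\mu_H(1)|\le\kappa\la,\quad |\mu_H(X_i-x_i)|\le C\kappa\la\ell',\quad
\bigl|\mu_H\bigl((X_i-x_i)(X_j-x_j)\bigr)\bigr|\le C\la\ell'^2 .
\]
Since $(L+1)\kappa\le1$, we get $|\eta-\eta_0|\le\la$. The sides $\ell'$ sum to at most $2\ell$, so $|\tilde x-x|\le C\kappa\ell$. The last claim follows from
\[
\mu(X_iX_j)-\eta\tilde x_i\tilde x_j=\mu\bigl((X_i-x_i)(X_j-x_j)\bigr)-\eta(\tilde x_i-x_i)(\tilde x_j-x_j).\qedhere
\]
\end{proof}

\subsection{A bilinear estimate}

Two cubes $I,I'$ of the same level $l$ are \emph{separated} if their closures are disjoint. Fix such a pair and put $r=|x_I-x_{I'}|_\infty\ge2\ell_l$. After permuting the coordinates and possibly exchanging the cubes, the first coordinate of $x_I-x_{I'}$ equals $r$. Write
\[
q(x)=c+b\cdot x+x_1\,(b'\cdot x)+q_2(x_2,\dots,x_n),
\]
where $b'\in\R^n$ and $q_2$ is a quadratic form, which is absent if $n=1$. Fix $q_2$. For functions $F,F'$ on $\Pol$, define a function on $\R^{2n+2}$ by
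\[
(F\otimes F')(c,c',b,b')=F(c,b,b',q_2)\,F'(c',b,b',q_2).
\]
The two factors have independent constant terms and share all other coefficients. The relevant frequencies are
\[
\Gamma(\eta,\eta',x,x')=\bigl(\eta,\ \eta',\ \eta x+\eta'x',\ \eta x_1x+\eta'x_1'x'\bigr).
\]
With $\bar x=(\eta x+\eta'x')/(\eta+\eta')$ and $z=x-x'$, the last component equals
\begin{equation}\label{eq:centre}
(\eta+\eta')\,\bar x_1\bar x+\frac{\eta\eta'}{\eta+\eta'}\,z_1z .
\end{equation}

\begin{lemma}[Overlap of spectra]\label{lem:overlap}
There is $C_1=C_1(d)$ with the following property. Let $g,g'$ be band-limited and vanish for $x$ outside $S,S'$, respectively. Let $J,H\subset I$ and $J',H'\subset I'$ be cubes of level $l-i$, where $1\le i\le l$. If the spectra of $a_J[g]\otimes a_{J'}[g']$ and $a_H[g]\otimes a_{H'}[g']$ meet, then
\[
\dist(J\cap S,H\cap S),\ \ \dist(J'\cap S',H'\cap S')\ \le\ C_1(\kappa+M^{-i})\,\ell_{l-i}.
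\]
\end{lemma}

\begin{proof}
Put $\ell=\ell_{l-i}$. By Lemma~\ref{lem:spec}, a common frequency equals both $\Gamma(\eta,\eta',x,x')$ and $\Gamma(\eta,\eta',t,t')$, up to errors of size $C\la\ell^2$ in the last component only. Here $\eta,\eta'\in[\la,4\la]$, and $x,x',t,t'$ are within $C\kappa\ell$ of $J\cap S$, $J'\cap S'$, $H\cap S$, $H'\cap S'$, respectively.

The third components give $\bar x=\bar t$. Put $z=x-x'$ and $w=t-t'$. Then \eqref{eq:centre} gives $|z_1z-w_1w|\le C\ell^2$. If $\kappa_0$ is small, then $z_1,w_1\ge r/4$ and $|w|\le Cr$. From $|z_1^2-w_1^2|\le C\ell^2$ we get $|z_1-w_1|\le C\ell^2/r$. The identity
\[
z_1(z-w)=(z_1z-w_1w)-(z_1-w_1)w
\]
now yields $|z-w|\le C\ell^2/r\le CM^{-i}\ell$. Since $\bar x=\bar t$, both $|x-t|$ and $|x'-t'|$ are at most $|z-w|$.
\end{proof}

In particular, the spectrum belonging to a pair $(J,J')$ meets those of at most $C_0$ pairs $(H,H')$, for an integer $C_0=C_0(d)\ge1$. We now fix $M=8C_0^2$.

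Let $\Delta_l(x)$ be the distance from $x$ to the boundary of its cube of level $l$, divided by $\ell_l$. The term $\kappa$ in Lemma~\ref{lem:overlap} is handled by removing thin gaps. We put
\[
\Omega_0=\{x\in\Omega:\ \Delta_l(x)>2C_1\kappa\text{ for }0\le l\le L\}.
\]
The cubes of one level that meet $\Omega$ have bounded total volume. Hence
\begin{equation}\label{eq:gaps}
|\Omega\setminus\Omega_0|\le CL\kappa .
\end{equation}
The term $M^{-i}$ is handled by a weight. Let $i_l(x)$ be the largest $i\in\{1,\dots,l\}$ with $\Delta_{l-i}(x)\le2C_1M^{-i}$, and let $i_l(x)=0$ if there is none. Put
\[
W_l(x)=(2C_0)^{i_l(x)} .
\]
If the shift $x_*$ is uniformly distributed, then $\mathbb P(i_l(x)=i)\le4nC_1M^{-i}$ for $i\ge1$. By the choice of $M$,
\begin{equation}\label{eq:W}
\mathbb E\,W_l(x)^2\le C\qquad\text{for all $x$ and $l$.}
\end{equation}

\begin{proposition}[Bilinear estimate]\label{prop:bil}
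Let $g$ be band-limited and vanish for $x\notin\Omega_0$. Let $I,I'$ be separated cubes of level $l$. Then, for every choice of multipliers,
\[
\int_\Pol\bigl|a_I[g]\,a_{I'}[g]\bigr|^2\,\omega\dd q\le C\la^{1-2n}\ell_l^{-n}\int_IW_l\,\rho_g\int_{I'}W_l\,\rho_g .
\]
\end{proposition}

\begin{proof}
Norms of tensor products are taken in $L^2(\R^{2n+2})$. Let $g^m$ be the restriction of $g$ to $\{(x,y):i_l(x)=m\}$, and fix $m,m'\ge0$.

\emph{Step 1: cubes of level $0$.} Let $J\subseteq I$ and $J'\subseteq I'$ have level $0$. For $x\in J$ and $x'\in J'$ we have $z_1\ge\ell_l$. By \eqref{eq:centre}, the map $\Gamma$ is injective on $[2\la,3\la]^2\times J\times J'$, and its Jacobian has modulus $2(\eta\eta'z_1)^n$. The function $\tilde a_J[g^m]\otimes\tilde a_{J'}[g^{m'}]$ is an integral of $e^{i(c,c',b,b')\cdot\Gamma}$ over this set, with an amplitude of modulus $|G^m(x,\eta)G^{m'}(x',\eta')|$. A change of variables and Plancherel's theorem give
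\begin{equation}\label{eq:leafpair}
\bigl\lVert\tilde a_J[g^m]\otimes\tilde a_{J'}[g^{m'}]\bigr\rVert^2\le C\la^{-2n}\ell_l^{-n}\rho_{g^m}(J)\,\rho_{g^{m'}}(J').
\end{equation}
In particular, all tensor products below lie in $L^2$.

\emph{Step 2: descent.} Let $Q\subseteq I$ and $Q'\subseteq I'$ have level $l-i+1$, where $1\le i\le l$. We drop the factor $\theta_Q\otimes\theta_{Q'}\in[0,1]$ and split into the children $J,J'$ of $Q,Q'$. Plancherel's theorem gives
\[
\bigl\lVert a_Q[g^m]\otimes a_{Q'}[g^{m'}]\bigr\rVert^2\le B_i\sum_{J,J'}\bigl\lVert a_J[g^m]\otimes a_{J'}[g^{m'}]\bigr\rVert^2
\]
with $B_i=C_0$. If $i>\max(m,m')$, we may take $B_i=1$. Indeed, $g^m$ and $g^{m'}$ then live on points with
\[
\Delta_{l-i}(x)>2C_1\max(\kappa,M^{-i})\ge C_1(\kappa+M^{-i}).
\]
Two such points in different cubes of level $l-i$ have distance at least $2C_1(\kappa+M^{-i})\ell_{l-i}$. By Lemma~\ref{lem:overlap}, the spectra of different pairs are disjoint.

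Iterate over $i=1,\dots,l$, drop the multipliers of level $0$, and use \eqref{eq:leafpair}. This gives
\[
\bigl\lVert a_I[g^m]\otimes a_{I'}[g^{m'}]\bigr\rVert^2\le C\,C_0^{m+m'}\la^{-2n}\ell_l^{-n}\rho_{g^m}(I)\,\rho_{g^{m'}}(I').
\]
We sum the square roots over $m,m'$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_m\bigl(C_0^m\rho_{g^m}(I)\bigr)^{1/2}\Bigr)^2\le2\int_IW_l\rho_g ,
\]
and likewise for $I'$. Therefore
\begin{equation}\label{eq:tensor}
\bigl\lVert a_I[g]\otimes a_{I'}[g]\bigr\rVert^2\le C\la^{-2n}\ell_l^{-n}\int_IW_l\rho_g\int_{I'}W_l\rho_g .
\end{equation}

\emph{Step 3: equal constant terms.} As a function of $c$ alone, $a_{I'}[g]$ has spectrum in $[\la,4\la]$. Hence $\sup_c|a_{I'}[g]|^2\le\la\int|a_{I'}[g]|^2\dd c'$. So the integral of $|a_I[g]a_{I'}[g]|^2$ over $(c,b,b')$ is at most $\la$ times the left side of \eqref{eq:tensor}. This bound is uniform in $q_2$. Finally, $\omega(q)\le(1+|q_2|)^{-N}$, which is integrable in $q_2$.
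\end{proof}

\subsection{Construction of the multipliers}

\begin{lemma}[Damping]\label{lem:damp}
Let $Q$ be a cube and $\tau>0$. Let $Y=(\sum_i|F_i|^2)^{1/2}$, where the $F_i$ are countably many bounded continuous functions with spectra in $\{\mu:|\mu(q)|\le C_2\norm q_Q\text{ for all }q\}$. Then there is a multiplier $\theta_Q$ with
\[
\theta_Q\le\frac1{1+Y/\tau},\qquad \int_\Pol(1-\theta_Q)^2\omega\dd q\le C\kappa^{-d}\tau^{-2}\int_\Pol Y^2\omega\dd q ,
\]
where $C$ depends only on $d$ and $C_2$.
\end{lemma}

\begin{proof}
Put $m(q)=(1+|q|_Q)^N$, which is even and submultiplicative. Define
\[
Y^*(q)=\sup_{q'\in\Pol}\frac{Y(q+q')}{m(q')} .
\]
This function is lower semicontinuous, and
\begin{equation}\label{eq:peetre}
Y(q)/m(q')\le Y^*(q-q')\le m(q')\,Y^*(q).
\end{equation}
In orthonormal coordinates for $|\cdot|_Q$, take a fixed probability measure $\nu$ whose density is a Schwartz function with spectrum in the unit ball. Then $\bar m=\int m\dd\nu$ depends only on $d$. The function
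\[
\theta_Q(q)=\int\bigl(1-\bar m\,Y^*(q-q')/\tau\bigr)_+\dd\nu(q')
\]
is a multiplier. We use $(1-t)_+\le1/(1+t)$, the left inequality in \eqref{eq:peetre}, and Jensen's inequality, to obtain
\[
\theta_Q(q)\le\int\frac{m(q')}{m(q')+\bar mY(q)/\tau}\dd\nu(q')\le\frac1{1+Y(q)/\tau}.
\]
The right inequality in \eqref{eq:peetre} gives $1-\theta_Q\le\bar m^2Y^*/\tau$.

It remains to estimate $Y^*$. Let $\mathrm dz$ be Lebesgue measure in the coordinates $(z',z'')$ of $Q$. In these coordinates each $F_i$ is reproduced by convolution with one fixed Schwartz function. Since $|\cdot|_Q\le\norm\cdot_Q$, the Cauchy--Schwarz inequality gives
\[
Y(q)^2\le C\int Y(q+q')^2\,m(q')^{-2}\dd z(q').
\]
By submultiplicativity of $m$, the same bound holds with $Y^*(q)^2$ on the left. The side $\ell$ of $Q$ satisfies $\la\ell^2\ge1$, so $\omega(q)\le m(q')\,\omega(q+q')$. Hence
\[
\int(Y^*)^2\omega\dd q\le C\int m^{-1}\dd z\ \int Y^2\omega\dd q\le C\kappa^{-d}\int Y^2\omega\dd q.\qedhere
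\]
\end{proof}

\begin{theorem}[Damped integrals]\label{thm:prune}
Let $Z\subset\Pol$ be a ball and $\eps>0$. There is $C_*=C_*(d,Z,\eps)$ such that the following holds for every $\la\ge2$. If $(g_k)_{k\in\N}$ are band-limited and $\sum_k\norm{g_k}^4\le\la^d$, then there is a measurable $\theta\colon\Omega\times\Pol\to[0,1]$ with
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\int_Z\int_\Omega\bigl(1-\theta(x,q)\bigr)\dd x\dd q\le\eps$;
\item $\displaystyle\Bigl|\int_\Omega\theta(x,q)\,g_k(x,q(x))\dd x\Bigr|\le C_*\,\la^{(3-d)/4}(\log\la)^{(d+1)/4}$ for all $k$ and $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sums over $Q$ run over the cubes of all levels that meet $\Omega$. Thus $\sum_Q|Q|\le CL$. We write $3Q$ and $5Q$ for concentric dilates. If $Q$ has level $l+1$, let $\mathcal N(Q)$ be the set of separated pairs of cubes of level $l$ inside $5Q$.

\emph{Step 1: the shift.} Let $x,x'$ lie in the two cubes of such a pair. Then $\ell_l\le|x-x'|_\infty\le5M\ell_l$. For given $x,x'$ this leaves at most two values of $l$, which do not depend on the shift. Each pair belongs to at most $5^n$ sets $\mathcal N(Q)$. By \eqref{eq:W}, $\mathbb E\,W_l(x)W_l(x')\le C$. So we can fix a shift for which
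\begin{equation}\label{eq:shift}
\sum_k\sum_{l<L}\ \sum_{Q\text{ of level }l+1}\ \sum_{(I,I')\in\mathcal N(Q)}\int_IW_l\rho_{g_k}\int_{I'}W_l\rho_{g_k}\le C\sum_k\norm{g_k}^4\le C\la^d .
\end{equation}
Neither $\kappa$ nor the multipliers enter this choice. We now set $g_k$ to zero for $x\notin\Omega_0$, which preserves \eqref{eq:shift}.

\emph{Step 2: the multipliers.} Let $s>0$, $B=(3M)^n$ and $\tau=(s/B)^2$. Cubes that miss $\Omega$ get the multiplier $1$. For the others we proceed level by level, starting at level $0$. Put
\[
Y_Q^2=\begin{cases}\sum_k|\tilde a_Q[g_k]|^4&\text{at level }0,\\[1mm]
\sum_k\sum_{(I,I')\in\mathcal N(Q)}|a_I[g_k]\,a_{I'}[g_k]|^2&\text{at higher levels.}\end{cases}
\]
This involves only multipliers of lower levels. If $Q$ has side $\ell$, Lemma~\ref{lem:spec} shows that every frequency of a factor has moments of order $0,1,2$ about $x_Q$ bounded by $C\la$, $C\la\ell$, $C\la\ell^2$. So Lemma~\ref{lem:damp} applies to $Y_Q$ with $C_2=C_2(d)$. Let $\theta_Q$ be the resulting multiplier, and define
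\[
\theta(x,q)=\one_{\Omega_0}(x)\prod_{Q\ni x}\theta_Q(q).
\]

\emph{Step 3: the uniform bound.} Fix $k$ and $q$, and write $a_J=a_J[g_k](q)$. We claim that for every cube $H$,
\begin{equation}\label{eq:block}
\sum_{Q\subset3H,\ Q\text{ of the level of }H}|a_Q|\le s .
\end{equation}
At level $0$ we have $|a_Q|\le|\tilde a_Q|/(1+|\tilde a_Q|^2/\tau)\le\sqrt\tau=s/B$, which gives \eqref{eq:block}.

Assume \eqref{eq:block} at level $l$, and let $H$ have level $l+1$. Let $\Sigma$ be the sum of $|a_J|$ over the $B$ cubes $J\subset3H$ of level $l$. If $\Sigma\le s$, there is nothing to prove. Otherwise one of these cubes, say $I$, has $|a_I|>s/B$. Let $Y$ be the least value of $Y_Q(q)$ among the cubes $Q\subset3H$ of level $l+1$ that meet $\Omega$. Each of them satisfies $3H\subset5Q$.

The cubes $J\subset3I$ contribute at most $s$ to $\Sigma$, by the induction hypothesis. Every other $J$ is separated from $I$, so $|a_J|\le Y/|a_I|\le BY/s$. Hence
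\[
\Sigma\le s+B^2Y/s=s(1+Y/\tau).
\]
The multipliers $\theta_Q(q)$ in question are at most $(1+Y/\tau)^{-1}$. This proves \eqref{eq:block} at level $l+1$.

At level $L$, the set $\Omega$ lies in a single block $3H$. So the integral in (b) has modulus at most $s$.

\emph{Step 4: the loss.} Let $Q$ have level $0$, so that $|Q|=\la^{-n/2}$. By \eqref{eq:bern}, and by Plancherel's theorem after the substitution $(\eta,x)\mapsto(\eta,\eta x)$,
\[
|\tilde a_Q[g_k]|^2\le\la|Q|\,\rho_{g_k}(Q),\qquad \iint|\tilde a_Q[g_k]|^2\dd c\dd b\le C\la^{-n}\rho_{g_k}(Q).
\]
Thus $|Q|\int Y_Q^2\omega\dd q\le C\la^{1-2n}\sum_k\rho_{g_k}(Q)^2$. For the higher levels we use Proposition~\ref{prop:bil} and \eqref{eq:shift}. Together,
\[
\sum_Q|Q|\int_\Pol Y_Q^2\,\omega\dd q\le C\la^{1-2n+d}=C\la^{3-d}.
\]
Now $\int_\Omega(1-\theta)\dd x\le|\Omega\setminus\Omega_0|+\sum_Q|Q|(1-\theta_Q)$, and $\omega$ is bounded below on $Z$. By \eqref{eq:gaps}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:damp},
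\[
\int_Z\int_\Omega(1-\theta)\dd x\dd q\le C_Z\Bigl(L\kappa+\bigl(L\,\kappa^{-d}s^{-4}\la^{3-d}\bigr)^{1/2}\Bigr),
\]
where $C_Z$ depends on $d$ and $Z$. Take $\kappa=c'/L$ and $s=C'\la^{(3-d)/4}L^{(d+1)/4}$. If $c'$ is small and $C'$ is large, depending only on $d,Z,\eps$, then \eqref{eq:kappa} and (a) hold. Since $L\le C\log\la$, Step 3 gives (b).
\end{proof}

\section{Limits of frame synthesis}\label{sec:frames}

\subsection{Non-summability}

\begin{definition}
Let $E\subset\R^d$ be open. An image $u$ \emph{jumps across $\partial E$} if there are an open set $U$ that meets $\partial E$, and continuous functions $f_0,f_1$ on $U$ with $f_1$ nowhere zero, such that $u=f_0+f_1\one_E$ almost everywhere on $U$.
\end{definition}

The set $U$ may be arbitrarily small, and nothing is assumed outside it. An ellipsoid is a set $\{z:(z-z_0)^\top B(z-z_0)<1\}$ with $B$ positive definite. Null sets of ellipsoids refer to Lebesgue measure in $(z_0,B)$.

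\begin{theorem}[Non-summability]\label{thm:main}
Let $d\ge2$, and let $(\ph_k)_{k\in\N}$ be a Bessel sequence in $L^2(\R^d)$. Call an open set $E$ \emph{exceptional} if $\Ph\xi$ jumps across $\partial E$ for some $\xi$ with
\begin{equation}\label{eq:summable}
\sum_k|\xi_k|^{p_d}<\infty\quad\text{if }d\ge3,\qquad\qquad\sum_kk^{1/8}|\xi_k|<\infty\quad\text{if }d=2 .
\end{equation}
Then the following hold:
\begin{enumerate}[label=(\alph*)]
\item Let $h\colon\R^{d-1}\to\R$ be continuous. For almost every $q\in\Pol$, the set $\{y>h(x)+q(x)\}$ is not exceptional.
\item Almost no ellipsoid is exceptional.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: localization.} The shear $(x,y)\mapsto(x,y+h(x))$ acts unitarily on $L^2$ and preserves jumps. So in (a) we may take $h=0$. If there is a jump across the graph of $q$, there is one in a box with rational vertices that the graph crosses between top and bottom. There are countably many such boxes. We fix one and rescale the coordinates, which acts on $\Pol$ by an affine bijection, so that the box is $U=(-1,2)^n\times(-1,1)$. We replace $\ph_k$ by $\one_U\ph_k$ and normalize $\norm\Ph\le1$.

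Fix a ball $Z\subset\Pol$. Let $Z_0$ be the set of all $q\in Z$ such that $|q|<1$ on $\Omega$ and
\begin{equation}\label{eq:local}
u:=\Ph\xi=\one_U\,\bigl(f_0+f_1\one_{\{y>q(x)\}}\bigr)
\end{equation}
for some $\xi$ satisfying \eqref{eq:summable} and some $f_0,f_1\in C(\overline U)$ with $f_1$ nowhere zero. It suffices to show that $Z_0$ is null.

\emph{Step 2: band-pass filters.} Choose $\psi\in C_c^\infty((2,3))$ and $\chi\in C_c^\infty(\R^n)$, both with values in $[0,1]$. We require $\psi\ne0$, and $\chi(-\eta\nabla q(x))=1$ for all $q\in Z$, $x\in\Omega$ and $\eta\in[2,3]$. For $j\ge1$, let $P_j$ be the Fourier multiplier with symbol $\chi(2^{-j}\zeta)\psi(2^{-j}\eta)$. Its range consists of band-limited functions with $\la=2^j$. Its kernel is $2^{jd}\gamma(2^j\cdot)$, where $\gamma$ is a Schwartz function with integral zero.

For $u$ as in \eqref{eq:local}, the functions $P_ju$ are uniformly bounded. For $x\in\Omega$, dominated convergence gives
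\begin{equation}\label{eq:blowup}
P_ju(x,q(x))\longrightarrow f_1(x,q(x))\int_{\{y'<\nabla q(x)\cdot x'\}}\gamma(x',y')\dd x'\dd y'=c_\psi\,f_1(x,q(x)),
\end{equation}
where $c_\psi=(2\pi i)^{-1}\int\psi(\eta)\eta^{-1}\dd\eta\ne0$. To evaluate the integral, note that the push-forward of $\gamma$ under $(x',y')\mapsto y'-\nabla q(x)\cdot x'$ has Fourier transform $\psi$.

Put $m_{jk}=\norm{P_j\ph_k}^2$. Computing the Hilbert--Schmidt norm from the kernel, we get
\begin{equation}\label{eq:trace}
m_{jk}\le1,\qquad\sum_km_{jk}=\norm{P_j\one_U\Ph}_{\rm HS}^2\le\norm{P_j\one_U}_{\rm HS}^2\le C2^{jd}.
\end{equation}
From here on, constants may depend on $d$, $Z$ and a fixed $\eps>0$.

\emph{Step 3: test functionals.} Below we choose numbers $\beta_{jk}\ge1$ with
\begin{equation}\label{eq:boost}
\sum_k\beta_{jk}^4\,m_{jk}^2\le C2^{jd}.
\end{equation}
We apply Theorem~\ref{thm:prune} with $\la=2^j$ to a constant multiple of the family $(\beta_{jk}P_j\ph_k)_k$, and obtain a function $\theta_j$. For $q\in Z$ define
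\[
T_jf=\int_\Omega\theta_j(x,q)\,P_jf(x,q(x))\dd x,\qquad t_{jk}=T_j\ph_k .
\]
By \eqref{eq:bern}, the functional $T_j$ has norm at most $2^{j/2}$ on $L^2$. Hence $T_j\Ph\xi=\sum_k\xi_kt_{jk}$, and
\begin{equation}\label{eq:t}
\sum_k|t_{jk}|^2\le2^j,\qquad|t_{jk}|\le C\beta_{jk}^{-1}\,2^{j(3-d)/4}\,j^{(d+1)/4}.
\end{equation}
Put $p=p_d$ if $d\ge3$, and $p=1$ if $d=2$. We claim that \eqref{eq:summable} implies
\begin{equation}\label{eq:harmonic}
\sum_{j\ge1}\frac{|T_j\Ph\xi|^p}j<\infty\qquad\text{for every }q\in Z .
\end{equation}

Let $d\ge3$. Let $j(k)$ maximize $2^{-j}m_{jk}$ over $j\ge1$, and put $\beta_{jk}=2^{|j-j(k)|/4}$. If $j(k)\ge j$, then $m_{jk}\le2^{j-j(k)}$, so $\beta_{jk}^4m_{jk}^2\le m_{jk}$. If $j(k)=i<j$, then $m_{jk}\le2^{j-i}m_{ik}$, so $\beta_{jk}^4m_{jk}^2\le4^{j-i}m_{ik}$. Since $\sum_{i<j}4^{j-i}2^{id}\le2^{jd}$, the bound \eqref{eq:boost} follows from \eqref{eq:trace}.

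We have $2-p=4/(d+1)$ and $p-1=(d-3)/(d+1)\ge0$. H\"older's inequality and \eqref{eq:t} give
\[
|T_j\Ph\xi|^p\le\Bigl(\sum_k|\xi_k|^p|t_{jk}|^{2-p}\Bigr)\Bigl(\sum_k|t_{jk}|^2\Bigr)^{p-1}
\le C\,j\sum_k2^{-|j-j(k)|/(d+1)}|\xi_k|^p .
\]
Dividing by $j$ and summing proves \eqref{eq:harmonic}.

Let $d=2$. Put $\beta_{jk}=\max(1,4^j/k)^{3/16}$. Then \eqref{eq:boost} follows from \eqref{eq:trace} and $\sum_{k\le4^j}(4^j/k)^{3/4}\le4\cdot4^j$. By \eqref{eq:t},
\[
|t_{jk}|\le C\,j\,k^{1/8}\min\bigl(k/4^j,\ 4^j/k\bigr)^{1/16}.
\]
Thus $\sum_j|t_{jk}|/j\le Ck^{1/8}$, and \eqref{eq:harmonic} follows again.

\emph{Step 4: proof of (a).} Let $Z_j=\{q\in Z:\int_\Omega\theta_j(x,q)\dd x<1/2\}$ for $j\ge1$. Theorem~\ref{thm:prune}(a) gives $|Z_j|\le2\eps$. Define
\[
\sigma(q)=\sum_{j\ge1:\ q\notin Z_j}\frac1j .
\]
Let $q\in Z_0$, with $u$ as in \eqref{eq:local}. The function $f_1$ has constant sign. So \eqref{eq:blowup} and dominated convergence show that
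\[
|T_ju|\ge\tfrac12|c_\psi|\min|f_1|-o(1)\qquad\text{as $j\to\infty$ with }q\notin Z_j .
\]
By \eqref{eq:harmonic}, $\sigma(q)<\infty$.

On the other hand, let $R>0$ and $Z'=\{q\in Z:\sigma(q)\le R\}$. Then
\[
R|Z'|\ge\int_{Z'}\sigma\dd q\ge\sum_{j\ge1}\frac{(|Z'|-2\eps)_+}j ,
\]
which forces $|Z'|\le2\eps$. Letting $R\to\infty$, we see that $Z_0$ has outer measure at most $2\eps$. Since $\eps$ was arbitrary, (a) follows.

\emph{Step 5: proof of (b).} Every ellipsoid can be written in exactly one way as
\[
E=z_*+\{(x,y):\ x^\top Ax+y\,b\cdot x+cy^2<y\},
\]
where $z_*$ is its lowest boundary point and the quadratic form on the left is positive definite. These parameters depend diffeomorphically on $(z_0,B)$.

Fix $z_*$ and translate it to $0$. The diffeomorphism $(x,y)\mapsto(x/y,1/y)$ of the half-space $\{y>0\}$ maps $E$ onto $\{y>q(x)\}$. Composition with this map, times the square root of the modulus of its Jacobian, is unitary on $L^2$ of the half-space. It takes the restricted $\ph_k$ to a Bessel sequence, and it preserves jumps. An image that jumps across $\partial E$ also does so away from $z_*$. By (a), for each $z_*$ the exceptional $q$ form a null set.

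To apply Fubini's theorem we check measurability. Fix a rational box $U$. Consider the tuples $(E,\xi,f_0,f_1)$ such that $\partial E$ meets $U$, $\xi\in\ell^2$ satisfies \eqref{eq:summable}, $f_0,f_1\in C(\overline U)$, $f_1$ has no zero, and $\Ph\xi=f_0+f_1\one_E$ in $L^2(U)$. They form a Borel subset of a Polish space. The exceptional ellipsoids are a countable union of projections of such sets. They therefore form an analytic set, which is Lebesgue measurable \cite[Theorem 21.10]{Kec}.
\end{proof}

\begin{remark}
Let $u=\sum_{i=1}^mc_i\one_{E_i}$ with distinct ellipsoids $E_i$ and $c_i\ne0$. Then $u$ jumps across each $\partial E_i$. So one non-exceptional $E_i$ suffices to exclude \eqref{eq:summable}.

The null set cannot be omitted, because any countable family of images can be appended to a frame after rescaling. The Bessel condition cannot be replaced by $\norm{\ph_k}\le1$, because every image has an $\ell^1$ expansion in a dense subset of the unit sphere.
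\end{remark}

\subsection{Sharpness}

The matching upper bound is the standard curvelet computation; compare \cite{CD,GL}. We include it to cover all dimensions and the weights.

\begin{proposition}[Sharpness]\label{prop:sharp}
For each $d\ge2$ there is a tight frame of $L^2(\R^d)$ with the following property. For every ellipsoid $E$, the function $\one_E$ has an expansion with $\xi\in\ell^p$ for all $p>p_d$. If $d=2$, this expansion also satisfies $\sum_kk^t|\xi_k|<\infty$ for all $t<1/8$.
\end{proposition}

\begin{proof}
We use the second dyadic decomposition \cite[Chapter IX, \S4]{Ste}, normalized so that $\sum_{j,\nu}\chi_{j,\nu}^2=1$. At scale $j\ge1$ there are $O(2^{j(d-1)/2})$ directions $\nu$. The function $\chi_{j,\nu}$ is supported where $|\zeta|\asymp2^j$, in a box $R_{j,\nu}$ of length $\asymp2^j$ along $\nu$ and $\asymp2^{j/2}$ across. Its derivatives are uniformly bounded once the box is rescaled to the unit cube. One further cutoff, with $j=0$, covers the origin.

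The functions with Fourier transforms $|R_{j,\nu}|^{-1/2}\chi_{j,\nu}(\zeta)e^{-i\zeta\cdot z_m}$ form a tight frame, where $(z_m)_{m\in\mathbb Z^d}$ is the lattice dual to $R_{j,\nu}$. Their real and imaginary parts form a real tight frame.

Away from the origin, $\widehat{\one_E}=\sum_\pm a_\pm e^{-i\phi_\pm}$ by the asymptotics of Bessel functions. Here the $a_\pm$ are symbols of order $-(d+1)/2$, and the $\phi_\pm$ are smooth and homogeneous of degree one. On the support of $\chi_{j,\nu}$, the function $\phi_\pm(\zeta)-\nabla\phi_\pm(\nu)\cdot\zeta$ has uniformly bounded rescaled derivatives \cite[Chapter IX, \S4.5]{Ste}. Integration by parts bounds the coefficient with index $(j,\nu,m)$ by
\[
C_r\,2^{-j(d+1)/4}\sum_\pm(1+|m-m_\pm|)^{-r}\qquad\text{for every }r,
\]
where $m_\pm\in\R^d$ are the lattice coordinates of $\nabla\phi_\pm(\nu)$. The coefficients with $j=0$ decay rapidly. Hence $\sum_k|\xi_k|^p\le C\sum_j2^{j(d-1)/2-jp(d+1)/4}$, which is finite for $p>p_d$.

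For $d=2$, enumerate the frame by increasing $2^j(1+|z_m|)^2$. At most $CR^2$ elements have a value $\le R$. So the position $k$ of the element $(j,\nu,m)$ satisfies
\[
k\le C4^j(1+|z_m|)^4\le C4^j(1+|m-m_\pm|)^4 .
\]
For $0\le t<1/8$ we get $\sum_kk^t|\xi_k|\le C\sum_j2^{j(2t-1/4)}<\infty$.
\end{proof}

\subsection{Consequences for regularization}

\begin{corollary}[Frame-based regularization]\label{cor:reg}
Let $d\ge3$, and let $\Ph$ be the synthesis operator of a frame of $L^2(\R^d)$. Let $u\in L^2(\R^d)$ jump across $\partial E$, where $E$ is exceptional neither for this frame nor for its canonical dual. Almost every ellipsoid has this property. Then the following hold for all weights with $\inf_kw_k>0$ and every bounded linear $\Ko$:
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{eq:hyp} fails, and the analysis penalty $\regg{\Ph^*u}$ is infinite.
\item If $\Ph\xi^{(i)}\to u$ weakly, then $\regg{\xi^{(i)}}\to\infty$.
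\item Let $\xi_\alpha$ minimize \eqref{eq:syn} for the exact data $\Ko u$. There is no $\gamma>1/2$ with $\norm{\Ph\xi_\alpha-u}=\mathcal O(\alpha^\gamma)$ as $\alpha\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $p_d\ge1$, a finite penalty implies \eqref{eq:summable}. Moreover, $\Ph^*u$ is a synthesis sequence of $u$ in the canonical dual frame.

(b) Otherwise a subsequence has bounded penalty, and a further subsequence converges weakly in $\ell^2$. By Fatou's lemma its limit satisfies \eqref{eq:hyp}.

(c) Let $F(\alpha)$ be the minimal value of \eqref{eq:syn}, divided by $\alpha$. Testing with $\xi_\alpha$ gives
\[
F(\alpha/2)\le F(\alpha)+\norm{\Ko(\Ph\xi_\alpha-u)}^2/\alpha .
\]
If the rate held, $F$ would be bounded along $\alpha=2^{-i}$. Since $\regg{\xi_\alpha}\le F(\alpha)$, this contradicts (b).
\end{proof}

By (c), the linear rate $\mathcal O(\delta)$ under the parameter choice $\alpha\asymp\delta$, as in \cite{GHS,OSH}, cannot hold for these images with a frame, whatever the forward operator.

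\section{Non-linear synthesis operator}\label{sec:deep}

Let $\beta>2$ and $n=d-1$. The norm of $C^\beta(\Omega)$ controls the derivatives up to order $\lceil\beta\rceil-1$, and the H\"older seminorm of order $\beta-\lceil\beta\rceil+1$ of the highest ones. The class of \emph{horizon images} is
\[
\mathcal H^\beta=\{u_h:\norm h_{C^\beta(\Omega)}\le1\},\qquad u_h=\one_{\{x\in\Omega,\ h(x)<y<2\}} .
\]
Note that $\norm{u_h-u_{h'}}^2=\norm{h-h'}_{L^1}$. The class contains $u_q$ for all small $q\in\Pol$. By Theorem~\ref{thm:main}(a), no bounded linear synthesis operator represents all of $\mathcal H^\beta$ with coefficients satisfying \eqref{eq:summable}.

Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} used Kirszbraun's extension theorem to obtain Lipschitz encoders and decoders at the entropy rate, with one pair for each accuracy. We need a single exact pair. Our encoder winds local averages of the edge around circles of decreasing radius, in the spirit of Assouad's embedding \cite{Ass}.

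\begin{theorem}[Lipschitz encoder-decoder pair]\label{thm:decoder}
Let $d\ge2$ and $\beta>2$. There are Lipschitz maps $\Enc\colon L^2(\R^d)\to\ell^2$ and $\Dec\colon\ell^2\to L^2(\R^d)$, with $\Dec$ weakly sequentially continuous, and a constant $C=C(d,\beta)$, such that the following hold for all $u\in\mathcal H^\beta$:
\begin{enumerate}[label=(\alph*)]
\item $\Dec(\Enc(u))=u$ and $|\Enc(u)_k|\le Ck^{-(\beta+n)/(2n)}$. In particular, $\Enc(u)$ satisfies \eqref{eq:summable}, uniformly in $u$.
\item If $d=3$ and $0<\alpha\le1$, then every minimizer $\xi_\alpha$ of $\norm{\Dec(\xi)-u}^2+\alpha\norm\xi_1$ satisfies $\norm{\Dec(\xi_\alpha)-u}\le C\alpha^{\beta/(\beta+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau_l=T2^{-l\beta}$, with $T=T(d,\beta)$ chosen below. For a dyadic cube $I\subseteq\Omega$ of side $2^{-l}$, let $h_I$ be the mean of $h$ on $I$. Define
\[
\Enc(u_h)_I=(|I|\tau_l)^{1/2}\,e^{ih_I/\tau_l}\in\mathbb C=\R^2 .
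\]
Listing the real coordinates by increasing $l$ gives the decay in (a). We show that $\Enc$ is bi-Lipschitz on $\mathcal H^\beta$. Let $f=h-h'$, and let $f_l$ equal $f_I$ on each dyadic cube $I$ of side $2^{-l}$.

\emph{Upper bound.} We have
\[
\norm{\Enc(u_h)-\Enc(u_{h'})}^2\le\sum_l\int_\Omega\tau_l\min(4,f_l^2/\tau_l^2).
\]
The functions $\Psi_l(t)=(\tau_l^2+t^2)^{1/2}-\tau_l$ are convex and satisfy $0\le\Psi_l(t)\le|t|$. Moreover,
\[
\Psi_{l+1}(t)-\Psi_l(t)=\int_{\tau_{l+1}}^{\tau_l}\Bigl(1-\frac\tau{\sqrt{\tau^2+t^2}}\Bigr)\dd\tau\ge c\,\tau_l\min(4,t^2/\tau_l^2)
\]
with $c>0$. Jensen's inequality gives $\int\Psi_{l+1}(f_l)\le\int\Psi_{l+1}(f_{l+1})$. So the sum over $l$ is bounded by a telescoping sum, and is at most $c^{-1}\norm f_{L^1}$.

\emph{Lower bound.} By Taylor's theorem there is $B=B(d,\beta)\ge2$ such that, on every cube of side $\ell$ in $\Omega$, the function $f$ is within $B\ell^\beta/8$ of a polynomial of degree less than $\beta$. Consider the maximal dyadic cubes $I$ with $\sup_I|f|>B\ell^\beta$, where $\ell$ is the side of $I$. They are disjoint and cover $\{f\ne0\}$ up to a null set. None of them is $\Omega$, because $|f|\le2$. Maximality therefore gives $\sup_I|f|\le2^\beta B\ell^\beta$.

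Norms on the polynomials of degree less than $\beta$ are equivalent. So the approximating polynomial has gradient at most $CB\ell^{\beta-1}$ on $I$. Hence there is $m=m(d,\beta)$ such that $f$ oscillates by at most $B\ell^\beta/2$ on each dyadic subcube of side $2^{-m}\ell$. One of these subcubes, say $I'$, has
\[
B\ell^\beta/2\le|f_{I'}|\le2^\beta B\ell^\beta .
\]
Choose $T=2^{(m+1)\beta}B$. The number $\tau_l$ attached to $I'$ is then $2^\beta B\ell^\beta$, so $|f_{I'}|/\tau_l\in[2^{-\beta-1},1]$. The coordinate $I'$ thus contributes at least a constant times $\int_I|f|$ to $\norm{\Enc(u_h)-\Enc(u_{h'})}^2$. Summing over $I$ gives the lower bound.

\emph{Extension.} By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We extend $\Enc$ in this way, and we extend the inverse of $\Enc|_{\mathcal H^\beta}$ to a map $\Dec_0$ on $\ell^2$.

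Let $\mathcal C\subset\ell^2$ be the compact box defined by the bounds in (a), and let $\pi$ be coordinatewise clipping to $\mathcal C$. The map $\pi$ is $1$-Lipschitz and takes weakly convergent sequences to norm convergent ones. Let $V=\Omega\times(-1,2)$, and let $e\in L^2(\R^d)$ be a unit vector vanishing on $V$. Then
\[
\Dec(\xi)=\one_V\,\Dec_0(\pi\xi)+\dist\bigl(\pi\xi,\Enc(\mathcal H^\beta)\bigr)\,e
\]
is Lipschitz and weakly sequentially continuous, and (a) holds.

\emph{Proof of (b).} Clipping lowers the penalty outside $\mathcal C$ and does not change $\Dec$. So $\xi_\alpha\in\mathcal C$. Put $r=\norm{\Dec(\xi_\alpha)-u}$. The component along $e$ and the compactness of $\mathcal H^\beta$ give $u'\in\mathcal H^\beta$ with $\norm{\xi_\alpha-\Enc(u')}\le r$. The Lipschitz bounds give first $\norm{u'-u}\le Cr$, and then $\norm{\xi_\alpha-\Enc(u)}\le Cr$. Comparing $\xi_\alpha$ with $\Enc(u)$, we get for every $k_0\in\N$
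\[
r^2\le\alpha\bigl(\norm{\Enc(u)}_1-\norm{\xi_\alpha}_1\bigr)\le C\alpha\bigl(k_0^{1/2}\,r+k_0^{(2-\beta)/4}\bigr).
\]
The choice $k_0=\lceil\alpha^{-4/(\beta+2)}\rceil$ proves (b).
\end{proof}

\begin{remark}
Let $d=3$ and $w_k=1$. With $\Dec_\alpha=\Dec$, the hypotheses of the well-posedness and convergence theorems of \cite[Section 2]{OSH} hold for every $u\in\mathcal H^\beta$ and every bounded linear $\Ko$. The decoder does not depend on $\Ko$. For $\Ko=\mathrm{Id}$, the exponent $\beta/(\beta+2)$ in (b) exceeds the bound $1/2$ of Corollary~\ref{cor:reg}(c). This compares regularization errors at the same $\alpha$. It is not a statement about optimal parameter choices.
\end{remark}

\section{Summary and outlook}\label{sec:outlook}

We have determined the exponents $p$ for which some frame gives $\ell^p$ expansions of almost all ellipsoids in dimension $d\ge3$. They are exactly the numbers $p>2(d-1)/(d+1)$, however redundant the frame is and however the coefficients are chosen. In three dimensions, generic phantoms therefore violate the basic hypothesis of frame-based $\ell^1$ regularization. On smooth horizon images this hypothesis fails for every frame and holds for a Lipschitz decoder. So the non-linearity proposed in \cite{OSH} is necessary on this class.

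Several questions remain open. In three dimensions the failure is borderline, since every $p>1$ is possible, and we have not determined how fast the $\ell^1$-norm must grow at finite resolution. Our argument is by duality and gives no sharp result for $p<1$. In the plane it therefore yields only the weighted statement. It also uses the full family of quadratic perturbations, so it does not cover balls. Finally, the decoder of Section~\ref{sec:deep} comes from an extension theorem. We do not show that training a network finds it.

\end{document}
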